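# Convex hulls of finite sets in noncompact manifolds without conjugate points

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the compact convex sets on which the theory of noncompact equilibrium problems rests. In a Hadamard manifold every finite set lies in such a set, namely a ball. We show that uniqueness of geodesics does not guarantee this. In every dimension $n\ge4$ we construct a complete, simply connected Riemannian manifold without conjugate points which is the convex hull of finitely many of its points. Its metric is conformal to a Hadamard metric, with a factor arbitrarily close to one. On this manifold every quasiconvex function attains its maximum on a fixed finite set, and every convex function is constant. For $n\ge4$ we also give a second example without conjugate points, which has bounded curvature, is bi-Lipschitz to hyperbolic space, and contains a finite set with unbounded convex hull. Dimension three is left open.

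**MSC:** 53C22; 53C20; 52A55; 90C33

**Keywords:** manifold without conjugate points; Hadamard manifold; convex hull; coercivity condition; equilibrium problem

## 1 Introduction

Let $X$ be a set and $f:X\times X\to\mathbb R$ be a bifunction. The scalar equilibrium problem asks for $\hat x\in X$ with $f(\hat x,y)\ge0$ for all $y\in X$ (see Fan [1] and Blum and Oettli [2]). When $X$ is not compact, one usually solves the problem on compact convex pieces of $X$ and then applies a coercivity condition. Németh [3], Colao et al. [4] and Bento et al. [5] developed existence theory on Hadamard manifolds. Lu and Wang [6] treated abstract quasi-equilibrium problems on a noncompact Hadamard manifold $E$ under either of two coercivity conditions. The first of these presupposes the following property.

**(H)** Every finite set $N\subseteq E$ is contained in a compact convex set $E_N$.

On a Hadamard manifold (H) is automatic, because balls are convex. The proof of the maximal element theorem in [6] needs from the geometry only that two points are joined by a unique geodesic, which depends continuously on them. This is true on every complete, simply connected manifold without conjugate points, a classical extension of the class of Hadamard manifolds (see [7, 8]). Kristály et al. [9] showed that asking for too much linear structure forces a Hadamard manifold to be flat. We consider the opposite question: how much convexity does uniqueness of geodesics provide by itself? In particular, does it imply (H)?

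Several related results are known. Balls remain convex when there are no focal points (see [10, Section 2]), and Gulliver [11] found manifolds with focal points but without conjugate points. Lytchak and Petrunin [12] proved that convex hulls of three points need not be closed. Goodwin [13] and Lytchak [14] found finite sets with noncompact closed convex hull in CAT(0) spaces; these hulls are bounded. Ancona [15] constructed Hadamard manifolds which are the convex hull of a neighborhood of an ideal point, but such a neighborhood is unbounded.

The closest work is recent. Lam [16] and Amar [17] constructed simple manifolds, that is, compact simply connected manifolds with strictly convex boundary and without conjugate points, which admit no strictly convex foliation. See also Petrunin [18], on geodesic nets, and Jia [19]. Thus convexity can fail inside a manifold with unique geodesics. A simple manifold is itself compact and convex, however, so these examples satisfy (H). To our knowledge, (H) has remained undecided for complete manifolds.

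The purpose of this paper is to show that (H) fails in the strongest possible way. For every $n\ge4$ we construct a complete metric on $\mathbb R^n$ without conjugate points and a finite set $N$ such that **the only convex set containing $N$ is the whole manifold** (Theorem 4.1). In the same dimensions we show that convex hulls of finite sets can be unbounded even when the geometry is bounded (Theorem 4.2).

The idea is to make convex sets propagate. We place many tiny lenses along a sphere of codimension two, so that a closed convex set containing their centers must contain a neighborhood of the sphere. That neighborhood contains the next sphere of a chain, and so on. The lenses focus geodesics, but every geodesic through a lens enters a wall of negative curvature before a conjugate point can form. Each wall lies outside a convex hypersurface, which the chain seems unable to cross. We arrange that consecutive hypersurfaces share a patch. Under this patch the chain passes to a much smaller scale, and it then crosses the old wall by following the new one.

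Section 2 collects definitions and a criterion for the absence of conjugate points. Section 3 constructs the lenses and estimates their effect. Section 4 contains the two theorems and their consequences for equilibrium problems, and Section 5 concludes.

## 2 Preliminaries

All manifolds and metrics are smooth. For the facts of Riemannian geometry used below we refer to [20, 21]. We write $\operatorname{int}A$ and $\operatorname{cl}A$ for the interior and the closure of $A$, and $B(x,s)$ for a closed Euclidean ball.

**Definition 2.1** ([7]) The class $\mathcal W$ consists of the complete, simply connected Riemannian manifolds without conjugate points.

If $E\in\mathcal W$, then every $\exp_x$ is a diffeomorphism and $(x,y)\mapsto\exp_x^{-1}y$ is smooth. Any two points are joined by exactly one geodesic, and it is minimal.

**Definition 2.2** Let $E\in\mathcal W$. A set is *convex* if it contains the geodesic between any two of its points. The *convex hull* $\operatorname{conv}(A)$ is the smallest convex set containing $A$; no closure is taken. A function $E\to\mathbb R$ is *convex* if it is convex along every geodesic, and *quasiconvex* if its sublevel sets are convex.

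By continuity of geodesics, the closure of a convex set is convex, and a nonempty convex set is contractible.

**Lemma 2.1** *If $\Phi:B(a,s)\to\mathbb R^n$ is continuous and $|\Phi(y)-y|\le d\le s$, then the image of $\Phi$ contains $B(a,s-d)$.*

*Proof* For $x\in B(a,s-d)$, apply Brouwer's theorem to $y\mapsto x+y-\Phi(y)$. □

**Lemma 2.2** *Let $E\in\mathcal W$ and let $X\subseteq E$ be convex.*

(i) *Suppose that $X$ is closed, $x\in X$, and for each nonzero $\xi\in T_xE$ there is $y\in X$ with $\langle\xi,\exp_x^{-1}y\rangle>0$. Then $x\in\operatorname{int}X$.*

(ii) *If $X$ is dense, then $X=E$.*

*Proof* (i) Otherwise there are points $z_j\notin X$ with $z_j\to x$. Let $x_j$ be a point of $X$ nearest to $z_j$, and let $\xi_j$ be the unit vector at $x_j$ pointing to $z_j$. The first variation formula gives $\langle\xi_j,\exp_{x_j}^{-1}y\rangle\le0$ for all $y\in X$. A limit of the $\xi_j$ contradicts the hypothesis.

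(ii) Work in a chart around $x\in E$. Take a regular simplex with center $x$, circumradius $s$ and vertices $z_0,\dots,z_n$, and choose $y_i\in X$ within $s^2$ of $z_i$. As in [4, Lemma 3.1], map the simplex into $X$ by successive geodesic cones. That is, put $\Phi(z_0)=y_0$, and for $z$ in the face $z_0\dots z_{i-1}$ let $\Phi$ send the segment $[z,z_i]$ to the geodesic from $\Phi(z)$ to $y_i$. Geodesics of length $O(s)$ differ from affine segments by $O(s^2)$, so $|\Phi(z)-z|=O(s^2)$. For small $s$, Lemma 2.1 gives $x\in X$. □

Our metrics have the form $g=e^{2u}g_0$, where $g_0$ is the Euclidean metric on a convex open set $U\subseteq\mathbb R^n$. From now on, lengths, neighborhoods, gradients and Hessians are Euclidean unless stated otherwise. Geodesics are those of $g$, parametrized by Euclidean arclength $s$. They satisfy
$$\gamma''=\nabla u-\langle\nabla u,\gamma'\rangle\gamma'.\tag{2.1}$$
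Consequently, for any smooth function $f$,
$$\big(e^u(f\circ\gamma)'\big)'=e^u\big(\operatorname{Hess}f(\gamma',\gamma')+\langle\nabla f,\nabla u\rangle\big).\tag{2.2}$$
The sectional curvature of a plane $\Pi$ is $-e^{-2u}Q_u(\Pi)$, where
$$Q_u(\Pi)=\operatorname{tr}_\Pi\operatorname{Hess}u+|\Pi^\perp\nabla u|^2\tag{2.3}$$
and $\Pi^\perp$ denotes the projection onto the orthogonal complement of $\Pi$.

Let $u=w+\lambda$, where $w$ is convex in the Euclidean sense, $e^{2w}g_0$ is complete, and $\lambda$ is bounded. By (2.3), $e^{2w}g_0$ is a Hadamard metric. Put
$$q=\min_\Pi Q_w(\Pi)\ge0,\qquad \eta=|\nabla\lambda|^2+2\|\operatorname{Hess}\lambda\|.$$
For a geodesic $\gamma$, an interval $I$ and a Lipschitz function $\phi$, put
$$D_I(\phi)=\int_Ie^{-u}\big(\phi'^2+\tfrac12q\phi^2\big)\,ds,$$
where functions on $U$ are evaluated along $\gamma$. The next lemma compensates positive curvature by nearby negative curvature, in the spirit of Gulliver [11].

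**Lemma 2.3** *Suppose that, for every geodesic $\gamma$, each $s_0$ with $\eta(\gamma(s_0))\ne0$ belongs to a nondegenerate compact interval $I$ such that*
$$\int_Ie^{-u}\eta\,\phi^2\,ds\le\tfrac14D_I(\phi)\quad\text{for all Lipschitz }\phi.\tag{2.4}$$
*Then $(U,g)\in\mathcal W$.*

*Proof* Completeness is clear. A union of nondegenerate intervals is the union of countably many of them. A finite family of intervals has a subfamily with the same union which covers no point more than twice. Hence (2.4) gives $\int e^{-u}\eta\phi^2\le\frac12D(\phi)$ over the whole geodesic, for every compactly supported Lipschitz $\phi$.

Suppose that a nonzero normal Jacobi field $J$ has two zeros. Let $\phi=|J|_g$ between them and $\phi=0$ elsewhere. By (2.3), $Q_u\ge\frac12q-\eta$. The index form of $J$ between its zeros vanishes, so
$$0\ge\int e^{-u}\big(\phi'^2+(\tfrac12q-\eta)\phi^2\big)\,ds\ge\tfrac12D(\phi)>0,$$
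a contradiction. □

## 3 Conformal perturbations of Hadamard metrics

In this section $n\ge4$, and $U$ and $w$ are as above. We construct $\lambda$, show that it makes convex sets propagate, and prepare the verification of (2.4).

To a *scale* $t>0$ we attach the numbers
$$\Lambda=\log(1/t),\qquad \ell=t^{2/3},\qquad \alpha=t^{7/12},\qquad \rho=t/20.$$
The letters $c$ and $C$ denote positive constants depending only on $n$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le\Lambda^CB$, where $\Lambda$ belongs to the scale under discussion. The symbol $o(\cdot)$ refers to $t\to0$ and is uniform in all other data. We repeatedly use
$$\tilde O(\ell)=o(\alpha),\qquad \tilde O(\alpha)=o(\sqrt t),\qquad \tilde O(\alpha\ell)=o(t).$$

A constant $\kappa=\kappa(n)\in(0,1/100)$ is fixed in the proof of Lemma 3.3. After that, we fix $t_*=t_*(n)$ so small that the finitely many smallness requirements below hold for all $t\le2t_*$. Put $\delta=1/(100n)$.

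A *parallel* is a round $(n-2)$-sphere $\{(x',x_n):|x'|=a,\ x_n=b\}$ with $a>0$. Every point of a parallel is at the same distance from any given parallel.

**Definition 3.1** A *system* is a locally finite family of parallels $S$, each with a scale $t=t(S)\le t_*$, such that:

(S1) the radius of $S$ is at least $1/\Lambda$, the $t/2$-neighborhood of $S$ lies in $U$, and $|\nabla w|\le\Lambda$ there;

(S2) $\operatorname{dist}(S,S')\ge|t(S)-t(S')|$ for any two members $S,S'$;

(S3) for each $t\le2t_*$, a ball of radius $t$ meets at most $\Lambda$ members with scale in $[t/8,8t]$.

We shall select a finite set $V(S)\subset S$ of *centers* on each member. The *lens* of $v\in V(S)$ is the ball $B(v,\rho)$. A center and its lens inherit the scale of $S$.

**Lemma 3.1** *For any system, the centers can be selected so that:*

(i) *$V(S)$ is $\ell/2$-separated and $2\ell$-dense in $S$;*

(ii) *the lenses are pairwise disjoint, and if $v,v'\in V(S)$ and $0<|v-v'|\le\Lambda\ell$, then no third lens meets the $t/5$-neighborhood of the segment $[v,v']$;*

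(iii) *for each $t\le2t_*$, at most $C$ centers with scale in $[t/4,4t]$ lie within $t^{1-\delta}$ of any segment of length at most $t^{1/2-\delta}$.*

*Proof* On each $S$ take a maximal $\ell$-separated set. The intersections of $S$ with the open balls of radius $\ell/4$ around its points are called *cells*. We choose one center in each cell, which gives (i). Each cell has $(n-2)$-measure at least $c\ell^{n-2}$, and a ball of radius $s$ meets $S$ in measure at most $Cs^{n-2}$.

Call $S$ and $S'$ *neighbors* if their distance is at most half the larger of their scales; we allow $S'=S$. By (S2) the scales of neighbors differ by a factor of at most two. By (S3), $S$ has at most $\Lambda$ neighbors.

The centers are chosen one at a time. For a cell on $S$, let $Y$ consist of the centers already chosen on neighbors of $S$ within $\Lambda^2\ell$ of the cell. Then $\#Y\lesssim1$. A point of the cell is *admissible* if it is farther than $t^{3/4}$ from $Y$ and from every line through two points of $Y$. The remaining points of the cell are covered by $\tilde O(\ell/t^{3/4})$ balls of radius $2t^{3/4}$. Their relative measure is therefore $\tilde O((t^{3/4}/\ell)^{n-3})=o(1)$. So at least half of the cell is admissible. We always choose admissible points.

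Intersecting lenses would lie on neighbors and have centers at distance at most $t$, which admissibility excludes. Next, suppose that the lens of a third center $v''$ meets the neighborhood in (ii). The segment $[v,v']$ is within $\tilde O(\ell^2)=o(t)$ of $S$, so $v''$ lies on a neighbor of $S$. The first two chosen of $v,v',v''$ are at least $ct^{3/4}$ apart, and the last is at least $ct^{3/4}$ from the line through them. Thus the triangle has area at least $ct^{3/2}$. The distance of $v''$ from the line $vv'$ is then at least $ct^{5/6}/\Lambda>t$, a contradiction. This proves (ii).

To obtain (iii), group the cells into finite *blocks*. A block consists of the cells with scale in $(t/2,t]$, for a given dyadic $t$, whose midpoints lie in a given unit lattice cube. We treat the blocks in succession. Within a block, choose each center at random, uniformly among the admissible points. Whatever the earlier choices, it falls in a set $A$ with probability at most twice the relative measure of $A$ in its cell.

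Let $A$ be the $t^{1-2\delta}$-neighborhood of a segment of length at most $t^{1/2-2\delta}$. It is covered by $Ct^{-1/2-2n\delta}$ balls of radius $t$. By (S3), the sum $\mu$ of these probability bounds over the block satisfies
$$\mu\lesssim t^{-1/2-1/50}\,(t/\ell)^{n-2}\le t^{-1/2-1/50+2/3},\tag{3.1}$$
where we used $n\ge4$. Hence $\mu\le t^{1/8}$. By successive conditioning, the probability that $17n$ centers of the block fall in $A$ is at most $\mu^{17n}\le t^{2n+n/8}$.

There are at most $Ct^{-2n}$ such segments with endpoints in $t\mathbb Z^n$ and within distance $2$ of the cube. So some outcome puts fewer than $17n$ centers of the block in each of the corresponding sets $A$. Fix this outcome and pass to the next block. A neighborhood as in (iii) involves at most $C$ blocks, and for each of them it is contained in one of the sets $A$. □

We now define $\lambda$. Fix a smooth function $\chi\ge0$ on $\mathbb R$ with $\chi(0)>0$ and $\chi=0$ on $[1,\infty)$. Put
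$$Y_j(y)=\operatorname{Re}(y_1+iy_2)^j,\qquad P(y)=\chi(|y|^2)\big(y_{n-1}Y_2(y)+y_nY_3(y)\big).$$
For each $v\in V(S)$, choose an orthogonal map $O_v$ taking $T_vS$ to $\mathbb R^{n-2}\times\{0\}$. On the lens of $v$, set
$$\lambda(x)=\alpha P\big(O_v(x-v)/\rho\big),$$
and set $\lambda=0$ outside the lenses. Then $\lambda$ is smooth, and on a lens of scale $t$,
$$|\lambda|\le C\alpha\le\tfrac1{10},\qquad|\nabla\lambda|\le C\alpha/t,\qquad\eta\le C\alpha/t^2.\tag{3.2}$$
In the rest of this section, $g=e^{2(w+\lambda)}g_0$.

**Lemma 3.2** *Let $t\le2t_*$, and let $\gamma:[0,b]\to U$ be a geodesic with $b\le t^{1/2-\delta/3}$. Suppose that $|\nabla w|\le2\Lambda$ along $\gamma$, and that all lenses met by $\gamma$ have scale in $[t/4,4t]$. Then*
$$\int_0^b|\nabla\lambda|\le C\alpha,\qquad\int_0^b\eta\le Ct^{-5/12},\qquad|\gamma'(s)-\gamma'(0)|\le C\alpha+2\Lambda s.$$

*Proof* Let $b'\le b$ be maximal with $\int_0^{b'}|\nabla\lambda|\le\sqrt t$. By (2.1), on $[0,b']$ we have $|\gamma'-\gamma'(0)|\le\sqrt t+2\Lambda b$. So this arc stays within $\frac12t^{1-\delta}$ of the segment $s\mapsto\gamma(0)+s\gamma'(0)$. By Lemma 3.1(iii), it meets at most $C$ lenses.

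Since $\langle\gamma',\gamma'(0)\rangle\ge\frac12$, the arc spends a time at most $t$ in each lens. Thus (3.2) gives $\int_0^{b'}|\nabla\lambda|\le C\alpha<\sqrt t$, and hence $b'=b$. The other two estimates follow from (3.2) and (2.1). □

The following lemma is the mechanism by which convex hulls grow.

**Lemma 3.3** *Suppose that $(U,g)\in\mathcal W$, and let $S$ be a member of the system with scale $t$. A closed convex set $X$ containing $V(S)$ contains every point within $\kappa t/2$ of $S$.*

*Proof* We divide the proof into four steps.

*Step 1. Short geodesics are almost straight.* Let $x\ne x'$ lie within $t/10$ of $S$, with $|x-x'|\le\Lambda\ell$. We claim that the geodesic $\gamma:[0,b]\to U$ from $x$ to $x'$ satisfies
$$|\gamma'-\gamma'(0)|\lesssim\alpha,\qquad|\gamma(\vartheta b)-(1-\vartheta)x-\vartheta x'|\lesssim\alpha\ell\quad(0\le\vartheta\le1).\tag{3.3}$$

For $p\in B(x'-x,t/20)$, let $\gamma_p$ be the geodesic from $x$ with direction $p$ and length $|p|$. The segment $[x,x+p]$ lies within $3t/20+o(t)$ of $S$. By (S1) and (S2), Lemma 3.2 applies to $\gamma_p$ as long as it stays within $t/5$ of $S$. During that time its direction changes by $\tilde O(\alpha)$, and it deviates from the segment by $\tilde O(\alpha\ell)=o(t)$. So it stays there throughout. By Lemma 2.1, some $\gamma_p$ ends at $x'$. Uniqueness of geodesics gives (3.3).

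*Step 2. Initial directions.* Let $v,v'\in V(S)$ with $0<|v-v'|\le\Lambda\ell$, and let $|z|\le\kappa t$. Use coordinates in which $O_v$ is the identity. Put
$$\omega=\frac{v'-v}{|v'-v|},\qquad\Gamma(y,\omega)=\int_0^\infty\nabla P(y+s\omega)\,ds.$$
Let $\gamma:[0,b]\to U$ join $v+z$ to $v'+z$, and let $\zeta=\gamma'(0)$. By (3.3), $|\gamma'-\omega|\lesssim\alpha$. By Lemma 3.1(ii), $\gamma$ meets only the lenses of $v$ and $v'$. It meets them only during $[0,t/5]$ and $[b-t/5,b]$, respectively.

On $[0,t/5]$ we have $\gamma(s)=v+z+s\omega+\tilde O(\alpha t)$. Integrating (2.1) and using (3.2), we obtain, for $t/5\le s\le b-t/5$,
$$\gamma'(s)=\zeta+\alpha\,\omega^\perp\Gamma(z/\rho,\omega)+\tilde O(\alpha^2+\ell).$$
Here $\omega^\perp$ is the projection orthogonal to $\omega$, and the error $\tilde O(\ell)$ comes from $\nabla w$.

The mean of $\gamma'$ over $[0,b]$ is a positive multiple of $\omega$, and its length is $1+\tilde O(\alpha^2)$ by (3.3). The two end intervals change the mean by $\tilde O(\alpha t/\ell)$. Therefore
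$$\zeta=\omega-\alpha\,\omega^\perp\Gamma(z/\rho,\omega)+o(\alpha).\tag{3.4}$$

*Step 3. Balls around the centers.* For a unit vector $\omega_0\in\mathbb R^{n-2}=T_vS$, the definition of $P$ gives
$$\Gamma(0,\omega_0)=\big(0,\,c_2Y_2(\omega_0),\,c_3Y_3(\omega_0)\big),\qquad c_2,c_3>0.$$
On the unit sphere of $\mathbb R^{n-2}$, the coordinate functions, $Y_2$ and $Y_3$ are linearly independent and have mean zero. So every nontrivial combination of them has a positive maximum. By compactness there is $c_0=c_0(n)>0$ with the following property. For each $\xi=(\xi_1,\xi_2)\in\mathbb R^{n-2}\times\mathbb R^2$, some unit vector $\omega_0$ satisfies
$$\langle\xi_1,\omega_0\rangle-\alpha\langle\xi_2,\Gamma(0,\omega_0)\rangle\ge c_0(|\xi_1|+\alpha|\xi_2|).$$

By Lemma 3.1(i), there is $v'\in V(S)$ within $3\ell$ of $v+\frac12\Lambda\ell\,\omega_0$. For this $v'$ we have $\omega=\omega_0+o(1)$, and the component of $\omega$ normal to $S$ is $\tilde O(\ell)=o(\alpha)$. Also
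$$|\omega^\perp\Gamma(z/\rho,\omega)-\Gamma(0,\omega_0)|\le C\kappa+o(1),$$
with $C$ independent of $\kappa$. Thus (3.4) yields
$$\langle\xi,\zeta\rangle\ge\big(c_0-C\kappa-o(1)\big)(|\xi_1|+\alpha|\xi_2|).$$
Fix $\kappa$ with $C\kappa<c_0/2$. Then the right side is positive for $\xi\ne0$.

Lemma 2.2(i) now shows that $V(S)+z\subseteq X$ implies $V(S)+z\subseteq\operatorname{int}X$. Hence the set of $z\in B(0,\kappa t)$ with $V(S)+z\subseteq X$ is relatively open and closed, and it contains $0$. We conclude that $B(v,\kappa t)\subseteq X$ for all $v\in V(S)$.

*Step 4. Filling in.* Fix $y\in S$, and project the points of $V(S)\cap B(y,10\ell)$ to the tangent plane at $y$. By Lemma 3.1(i), the projections lie in no closed half-space whose boundary passes through $y$. By Carathéodory's theorem, $y$ is within $\tilde O(\ell^2)=o(t)$ of a Euclidean simplex $T$ spanned by at most $n-1$ of these centers.

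Suppose that $x,x'\in T$, $s\le\kappa t$, and $B(x,s)\cup B(x',s)\subseteq X$. For $|z|\le s$, the point at fraction $\vartheta$ of the geodesic from $x+z$ to $x'+z$ lies in $X$ and depends continuously on $z$. By (3.3) and Lemma 2.1, $X$ contains the ball of radius $s-o(t)$ around $(1-\vartheta)x+\vartheta x'$. Apply this at most $n-2$ times, starting from Step 3. We find that $X$ contains the ball of radius $\kappa t-o(t)$ around each point of $T$. In particular, $B(y,\kappa t/2)\subseteq X$. □

We turn to the walls. Let $F$ be the smooth function with $F=0$ on $(-\infty,0]$ and $F(1)=1$ whose second derivative is a constant multiple of $e^{-1/x}$ for $x>0$. Since $F''$ is nondecreasing, we have $F'\le F''$ on $[0,1]$, and hence
$$F'^2\le F'(1)F''\quad\text{where }F\le1.\tag{3.5}$$
Put $c_1=1/(2F'(1))\le\frac12$.

**Definition 3.2** A *collar of width* $h\le t_*$ consists of a closed convex set $\Omega\subseteq\mathbb R^n$ and a splitting $w=w^-+W$ into smooth convex functions, with the following properties. (Convexity is Euclidean here.) The signed distance $r$ to $\partial\Omega$, negative inside, is smooth near $\mathcal C=\{|r|\le4h\}\subseteq U$. With $L=\log(1/h)$ and $f=r+r^2$, we have on $\mathcal C$:

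(C1) $e^{|w^-|}\le L$, $|\nabla w^-|\le L$, and $\operatorname{Hess}f(\xi,\xi)+\langle\nabla f,\nabla w^-\rangle\ge1/L$ for all unit vectors $\xi$;

(C2) $W\ge0$, $W=0$ where $r\le0$, $W\ge1$ where $r\ge h$, $\langle\nabla r,\nabla W\rangle\ge0$, and $\operatorname{Hess}W\ge c_1\,dW\otimes dW$ where $W\le1$.

A lens with center $v$ and scale $t$ is *adapted* to the collar if $r(v)=-t$.

Call a geodesic $\gamma:[0,b]\to U$ an *outward arc* of the collar if

- $-2h\le r(\gamma(0))<0$ and $(r\circ\gamma)'(0)\ge0$;
- $W\circ\gamma<1$ on $[0,b)$;
- every lens that $\gamma$ meets at a point of $\mathcal C$ is adapted.

Put $t_i=2^{-i}|r(\gamma(0))|$. The *phase* $J_i$ of scale $t_i$ runs from the first time at which $r=-t_i$ to the first time at which $r=-t_{i+1}$. It is cut off at $b$, and it is empty if it is not reached.

**Lemma 3.4** *An outward arc stays in $\mathcal C$, and $b\lesssim\sqrt h$. Its phases cover the time before it reaches $\partial\Omega$, and it meets no lens afterwards. At the scale $t=t_i$, all lenses met during $J_i$ have scale in $[t/4,4t]$, and*
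$$\sum_{j\ge i}|J_j|\lesssim\sqrt t,\qquad\int_{J_i}\eta\lesssim t^{-5/12}.$$

*Proof* On $\mathcal C\cap\{W\le1\}$ we have $1/(2L)\le e^u\le4L$. So (2.2), (C1) and (C2) give
$$\big(e^u(f\circ\gamma)'\big)'\ge\frac1{2L^2}-8L|\nabla\lambda|.\tag{3.6}$$

Consider a phase of scale $t$, and measure time from its start. There $(r\circ\gamma)'\ge0$. In the shell $-2t\le r\le-t/2$ we have $|\nabla w|\le L\le2\Lambda$, and adapted lenses meeting the shell have scale in $[t/4,4t]$. Hence Lemma 3.2 applies as long as $\gamma$ stays in the shell and $s\le\Lambda^2\sqrt t$. Integrating (3.6) twice over such times gives
$$f(\gamma(s))-f(\gamma(0))\ge\frac{s^2}{16L^3}-\tilde O(\alpha)s\ge\frac{s^2}{128\Lambda^3}-o(t).$$
Thus $\gamma$ cannot reach $r=-2t$, and the phase ends before the time $\Lambda^2\sqrt t$. Lemma 3.2 gives the bound on $\int_{J_i}\eta$, and summation gives the bound on the lengths.

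If the arc reaches $r=0$, it does so with $(r\circ\gamma)'\ge0$. Adapted lenses lie in $\{r<0\}$. So from then on (3.6) holds without its last term, and $r$ increases. Within a further time $L^2\sqrt h$, the arc either ends or reaches $r=h$. In the latter case $W\ge1$, so it ends as well. □

**Lemma 3.5** *Let $t\le2h$, and let $\gamma|_I$ be a geodesic arc in $\mathcal C\cap\{W\le1\}$ on which $W$ takes the values $0$ and $1$. If $|I|\lesssim\sqrt t$, then $\max_I\phi^2\lesssim\sqrt t\,D_I(\phi)$ for all Lipschitz $\phi$.*

*Proof* By (2.3), (C1) and (C2), we have $q\ge c_1|\nabla W|^2-L^2$ along the arc. The Cauchy–Schwarz inequality gives $\int_I|\nabla W|^2\ge1/|I|$. Since $L|I|=o(1)$, it follows that $\int_Iq\ge c_1/(2|I|)$. Therefore
$$\max_I\phi^2\le2\min_I\phi^2+2|I|\int_I\phi'^2\le C|I|\int_I(q\phi^2+\phi'^2).$$
Finally, $e^u\le4L\lesssim1$. □

**Remark 3.1** A lens of scale $t$ has focusing power of order $t^{-5/12}$, and a wall is reached within length about $t^{1/2}$. The product $t^{1/12}$ is small. This is useful only because a geodesic meets boundedly many lenses of each scale on its way to the wall. By (3.1), that requires parallels of dimension at least two, and hence $n\ge4$.

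## 4 The convex hull problem

We first construct the convex bodies that carry the walls.

**Lemma 4.1** *There are compact Euclidean convex bodies $\Omega_1\subseteq\Omega_2\subseteq\cdots$, rotationally symmetric about the $x_n$-axis and with smooth boundaries of positive curvature, such that:*

(i) *$\Omega_{k+2}$ contains the $1$-neighborhood of $\Omega_k$;*

(ii) *$\Omega_k$ and $\Omega_{k+1}$ coincide near some parallel $Z_k\subseteq\partial\Omega_k\cap\partial\Omega_{k+1}$.*

*Proof* We construct their support functions $H_k$. These must be smooth and positively homogeneous on $\mathbb R^n\setminus\{0\}$, with $\operatorname{Hess}H_k(\theta)$ positive definite on $\theta^\perp$. Then $\nabla H_k(\theta)$ is the boundary point with outer normal $\theta$ (see [22, Section 2.5]).

Let $\nu$ be a smooth probability density supported in $[1,\frac32]$, and put
$$M(a,b)=\int\max(a,sb)\,\nu(s)\,ds\qquad(a,b>0).$$
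This function is smooth, convex, homogeneous and nondecreasing in each variable. Moreover $M\ge\max(a,b)$, and $M=a$ when $a\ge\frac32b$.

Start with $H_1(\theta)=|\theta|$. Given $H_k$, put $a_k=(-1)^ke_n$ and $R=1+\max_{|\theta|=1}H_k(\theta)$, and define
$$B_k(\theta)=R|\theta|-(R-\tfrac12)\langle\theta,a_k\rangle,\qquad H_{k+1}=M(H_k,B_k).$$
The Hessian condition is inherited, and $H_{k+1}\ge H_k$. Since $B_k(a_k)=\frac12$ and $H_k(a_k)\ge1$, we have $H_{k+1}=H_k$ near $a_k$, which gives (ii). On the closed unit hemisphere opposite to $a_k$ we have $H_{k+1}\ge H_k+1$. These hemispheres alternate, which gives (i). □

We can now prove the main result.

**Theorem 4.1** *Let $n\ge4$ and $\varepsilon>0$. There exist a Hadamard metric $\hat g$ on $\mathbb R^n$, a smooth function $\lambda$ and a finite set $N$ such that, for $E=(\mathbb R^n,e^{2\lambda}\hat g)$:*

(i) *$E$ is complete and has no conjugate points;*

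(ii) *$\operatorname{conv}(N)=E$;*

(iii) *$|\lambda|\le\varepsilon$, and $\lambda$ vanishes outside a set of $\hat g$-volume less than $\varepsilon$.*

*Proof* *Step 1. The walls.* Let $r_k$ be the signed distance to $\partial\Omega_k$. It is convex in the Euclidean sense, and
$$r_{k+1}\le r_k,\qquad r_{k+2}\le r_k-1.\tag{4.1}$$
For widths $h_k$ to be chosen, put
$$p_k=F(r_k/h_k),\qquad w=\sum_{k\ge1}p_k,\qquad w_k=\sum_{j<k}p_j,\qquad W_k=\sum_{j\ge k}p_j.$$
The sums are locally finite, and $w$ is smooth, convex and nonnegative. So $\hat g=e^{2w}g_0$ is a Hadamard metric. On $\Omega_k$ we have $w=w_k$.

We record a sign property. Let $j\le k$, $x\notin\operatorname{int}\Omega_k$ and $x\notin\Omega_j$, and let $y$ be the point of $\Omega_j$ nearest to $x$. By convexity, $\langle\nabla r_k(x),x-y\rangle\ge r_k(x)-r_k(y)\ge0$. Hence $\langle\nabla r_k,\nabla r_j\rangle\ge0$ at $x$. It follows that
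$$\langle\nabla r_k,\nabla w_k\rangle\ge0\ \text{ on }\partial\Omega_k,\qquad\langle\nabla r_k,\nabla W_k\rangle\ge0\ \text{ wherever $r_k$ is smooth}.\tag{4.2}$$

For $|\tau|<1$ and small $t\ge0$, define the parallel
$$S_k(\tau,t)=\{\nabla H_k(\theta)-t\theta:\ |\theta|=1,\ \theta_n=\tau\}\subseteq\{r_k=-t\}.$$
Write $Z_k=S_k(\tau_k,0)=S_{k+1}(\tau_k,0)$. Put $\beta=1-\kappa/4$.

Suppose that $h_1,\dots,h_{k-1}$ have been chosen, so that $w_k$ is known. Put $d_k=\frac1{10}\exp(-\max_{\Omega_k}w_k)$. Choose $\sigma_k<1$ larger than $|\tau_k|$ and, if $k>1$, than $|\tau_{k-1}|$. Take it so close to $1$ that both polar caps $\{\nabla H_k(\theta):\pm\theta_n\ge\sigma_k\}$ have diameter less than $d_k/2$. Then choose $h_k$, an integer power of $\beta$, so small that the following hold.

(a) $h_k\le\min(t_*,d_k/4)$, and $h_k\le h_{k-1}/100$ if $k>1$.

(b) The map $\theta\mapsto\nabla H_k(\theta)-t\theta$ parametrizes $\{r_k=-t\}$ for $0\le t\le h_k$. The parallels $S_k(\tau,t)$ with $|\tau|\le\sigma_k$ and $t\le h_k$ have radius at least $1/\log(1/h_k)$.

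(c) The function $r_k$ is smooth near $\mathcal C_k=\{|r_k|\le4h_k\}$, and (C1) holds there for $w^-=w_k$.

(d) $r_k=r_{k+1}$ on the $h_k^{1/3}$-neighborhood of $Z_k$.

(e) The shell $\{-2h_k\le r_k\le0\}$ has volume less than $2^{-k}\varepsilon$ in the metric $e^{2w_k}g_0$.

Requirement (c) can be met because, on $\partial\Omega_k$, the Hessian of $r_k+r_k^2$ is positive definite and (4.2) holds. We also take $h_1$ so small that the first bound in (3.2) is at most $\varepsilon$.

The set $\Omega_k$ and the splitting $w=w_k+W_k$ form a collar of width $h_k$. Only the last condition in (C2) remains to be checked. Where $W_k\le1$ we have $r_k\le h_k$. So $W_k=p_k+p_{k+1}$ there, by (4.1), and both terms are at most $1$. By (3.5),
$$\operatorname{Hess}W_k\ge2c_1(dp_k\otimes dp_k+dp_{k+1}\otimes dp_{k+1})\ge c_1\,dW_k\otimes dW_k.$$

*Step 2. The system.* Let $\Sigma_k=\{r_k=-h_k\}$. The part of $\Sigma_k$ with $|\theta_n|\le\sigma_k$ is called the $k$th *belt*. *Stage* $k$ consists of two finite families of parallels.

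- The *sweeping* parallels are of the form $S_k(\tau,h_k)$ and have scale $h_k$. They divide the meridian of the belt into arcs with lengths between $\kappa h_k/8$ and $\kappa h_k/4$. They include the values $\tau=\pm\sigma_k$, $\tau=\tau_k$ and, if $k>1$, $\tau=\tau_{k-1}$. We take $h_k$ small enough in Step 1 for such a division to exist.
- The *descending* parallels are the $S_k(\tau_k,t)$ with $t$ a power of $\beta$ and $h_{k+1}<t<h_k$. The scale of $S_k(\tau_k,t)$ is $t$.

Thus a member of stage $k$ with scale $t$ lies in $\{r_k=-t\}$, and $h_{k+1}<t\le h_k$.

These parallels form a system. Local finiteness follows from (4.1), and (S1) follows from (b) and (c). For (S2), let $S$ and $S'$ belong to stages $k\le j$ and have scales $t$ and $t'$. If $j=k$, use the fact that $r_k$ is $1$-Lipschitz. If $j>k$, then $t'<t$, while $r_j=-t'$ on $S'$ and $r_j\le-t$ on $S$.

For (S3), note that at most one $h_k$ lies in $[t/8,8t]$. The meridian of $\Sigma_k$ is a convex curve, so its length inside a disc is at most the perimeter of the disc. Hence a ball of radius $t$ meets at most $C/\kappa$ sweeping parallels with scale in this range. The descending parallels have distinct scales, all powers of $\beta$, so at most $C/\kappa$ of them have scale in this range.

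Choose centers by Lemma 3.1, and define $\lambda$ as in Section 3. Assertion (iii) follows from (3.2) and (e).

*Step 3. There are no conjugate points.* Put $A_k=\{r_k\ge-2h_k\}$, so that $A_{k+1}\subseteq A_k$. The lenses of stage $k$ lie in $\operatorname{int}A_k\cap\operatorname{int}\Omega_k$.

Every lens of stage $j\le k$ which meets $\mathcal C_k$ is adapted to the $k$th collar. This is clear if $j=k$. If $j<k$, its center $v$ and scale $t$ satisfy $r_k(v)\le-t$, so $t<5h_k$. It therefore belongs to a descending parallel of stage $k-1$, and $r_k(v)=-t$ by (d).

Consider a geodesic which starts in $(A_k\cap\operatorname{int}\Omega_k)\setminus A_{k+1}$ with $(r_k\circ\gamma)'\ge0$. Stop it when it first reaches $A_{k+1}$ or $\{W_k=1\}$, and call the result a *$k$-arc*. It meets no lens of a later stage, so it is an outward arc of the $k$th collar. By Lemma 3.4 it does stop, within length $\tilde O(\sqrt{h_k})$. We need one more property.

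> $(*)$ If a phase of scale $t<h_k/4$ of a $k$-arc meets a lens, then $h_{k+1}<4t$, and the arc ends in $A_{k+1}$ within length $\tilde O(\sqrt t)$ of the start of that phase.

Indeed, the lens has scale at most $4t<h_k$. So it belongs to a descending parallel of stage $k$, which gives $h_{k+1}<4t$, and it lies within $2h_k$ of $Z_k$. This phase and the later ones have total length $\tilde O(\sqrt t)$. By (d), $r_k=r_{k+1}$ along all of them. Hence the arc enters $A_{k+1}$ before it can reach $\partial\Omega_k$. This proves $(*)$.

Now let $\gamma$ be a geodesic with $\gamma(0)$ in a lens. Let $k$ be the largest index with $\gamma(0)\in A_k$. Then $\gamma(0)\in\operatorname{int}\Omega_k$. Orient $\gamma$ so that $(r_k\circ\gamma)'(0)\ge0$, and follow the $k$-arc. If it ends on $\{W_k=1\}$, let $I$ be its parameter interval.

Otherwise it ends on $\partial A_{k+1}$, with $(r_{k+1}\circ\gamma)'\ge0$ and $r_k\le h_k$. In this case continue along the $(k+1)$-arc, and let $I$ consist of both arcs. The second arc has length less than $\frac12$, so by (4.1) it does not reach $A_{k+2}$. It therefore ends on $\{W_{k+1}=1\}$.

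Let $J$ be a phase of either arc which meets a lens, and let $t$ be its scale. We claim that
$$\max_J\phi^2\lesssim\sqrt t\,D_I(\phi).\tag{4.3}$$

If $J$ belongs to the second arc, then $t\ge h_{k+1}/4$ by $(*)$. So (4.3) follows from Lemma 3.5, applied to the whole second arc and the $(k+1)$st collar.

If $J$ belongs to the first arc, let $I'$ run from the start of $J$ to the first time at which $W_k=1$. This time lies in $I$, since $W_k\ge W_{k+1}$. The interval $I'$ contains $J$. Its image lies in $\mathcal C_k\cap\{W_k\le1\}$, because $r_k\ge r_{k+1}\ge-4h_{k+1}$ on the second arc. Moreover $|I'|\lesssim\sqrt t$. For $t\ge h_k/4$ this follows from Lemma 3.4, and for $t<h_k/4$ it follows from $(*)$ and Lemma 3.4. In both cases we use that $\sqrt s\,\log^C(1/s)$ is increasing for small $s$. Lemma 3.5 for the $k$th collar now gives (4.3).

By (4.3) and Lemma 3.4,
$$\int_Je^{-u}\eta\,\phi^2\lesssim t^{-5/12}\sqrt t\,D_I(\phi)=t^{1/12}D_I(\phi).$$
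On each of the two arcs, the scales of the phases form a geometric progression bounded by $2t_*$. Summing over the phases gives (2.4), as $t_*$ is small. By Lemma 2.3, $E\in\mathcal W$, which is (i).

*Step 4. The convex hull.* Let $N=V(S)$ for any one member $S$ of the system, and let $X=\operatorname{cl}\operatorname{conv}(N)$.

Consecutive sweeping parallels of one stage are at distance at most $\kappa/2$ times their scale. The sequence
$$S_k(\tau_k,h_k),\quad S_k(\tau_k,\beta h_k),\quad\dots,\quad S_k(\tau_k,h_{k+1})=S_{k+1}(\tau_k,h_{k+1})$$
joins the sweeping parallels of stage $k$ to those of stage $k+1$. Its consecutive terms are at distance at most $\kappa/2$ times the smaller of their scales. By repeated use of Lemma 3.3, $X$ contains all members of the system and all belts.

The remainder of $\Sigma_k$ consists of two caps of diameter at most $d_k$. Their Euclidean convex hulls lie in $\Omega_k$, so their $g$-diameters are at most $\frac15$. Replace each cap by the geodesic cone over its boundary sphere, with vertex at a point of that sphere. The cone lies in $X$. Since $g\ge\frac14g_0$, it lies within Euclidean distance $\frac25$ of its vertex. We obtain a continuous map
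$$\Phi_k:\Sigma_k\to X,\qquad|\Phi_k(y)-y|\le\tfrac12.$$

Let $x\in\mathbb R^n$. For large $k$, the convex hypersurface $\Sigma_k$ encloses $B(x,1)$, so $\Phi_k$ has winding number one about $x$. On the other hand, $\Phi_k$ is null-homotopic in the contractible set $X$. Hence $x\in X$.

Thus $\operatorname{conv}(N)$ is dense, and Lemma 2.2(ii) gives (ii). □

The construction above gives no bound on the curvature. The next theorem shows that (H) can fail even when the geometry is bounded.

**Theorem 4.2** *Let $n\ge4$. There is an $n$-dimensional manifold $E\in\mathcal W$ such that:*

(i) *$E$ is conformal and bi-Lipschitz to hyperbolic space;*

(ii) *its curvature tensor and each covariant derivative of that tensor are bounded;*

(iii) *some finite set $N\subset E$ has unbounded convex hull.*

*Proof* Let $U=\{x_n>0\}$, $\Omega=\{x_n\ge1\}$, $r=1-x_n$ and $h=t_*$. Put
$$w^-=-\log x_n,\qquad W=F(r/h),\qquad w=w^-+W.$$
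Both summands are convex, and $e^{2w}g_0$ is complete because it dominates the hyperbolic metric. We have $\operatorname{Hess}f\ge0$ and $\langle\nabla f,\nabla w^-\rangle=(1+2r)/x_n\ge\frac12$ on $\mathcal C$. Together with (3.5), this shows that the data form a collar.

The parallels
$$S_i=\{|x'|=1+i\kappa h/4,\ x_n=1+h\},\qquad i=0,1,2,\dots,$$
all with scale $h$, form a system. Define $\lambda$ as in Section 3. All lenses are adapted.

Let $\gamma(0)$ lie in a lens, and orient $\gamma$ so that $(r\circ\gamma)'(0)\ge0$. By Lemma 3.4, $\gamma$ reaches $\{W=1\}$ at the end of an interval $I$ with $|I|\lesssim\sqrt h$. Only the phases of scale at least $h/4$ meet lenses, so $\int_I\eta\lesssim h^{-5/12}$. Lemma 3.5 gives
$$\int_Ie^{-u}\eta\,\phi^2\lesssim h^{1/12}D_I(\phi).$$
By Lemma 2.3, $E=(U,g)\in\mathcal W$.

The metric $g$ is $e^{2(W+\lambda)}$ times the hyperbolic metric. The function $W+\lambda$ vanishes for $x_n\ge2$. It is bounded, and so are its Euclidean derivatives of each order, since all lenses are congruent. Hence its hyperbolic covariant derivatives are bounded too. This proves (i) and (ii).

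By Lemma 3.3, $\operatorname{cl}\operatorname{conv}(V(S_0))$ contains every $S_i$. This proves (iii). □

**Corollary 4.1** *Let $E$ and $N$ be as in Theorem 4.1 or Theorem 4.2. Then no bounded convex set contains $N$. In particular, $E$ does not satisfy* (H), *no quasiconvex function on $E$ has all its sublevel sets bounded, and $E$ cannot be exhausted by simple domains.*

*Proof* The first assertion is immediate. If $\varphi$ is quasiconvex, then $\{\varphi\le\max_N\varphi\}$ is a convex set containing $N$, so it is unbounded. Any two points of a simple domain are joined by a geodesic in the domain. By uniqueness of geodesics, such a domain is a compact convex subset of $E$. □

**Corollary 4.2** *Let $E$ and $N$ be as in Theorem 4.1.*

(i) *Every quasiconvex function $\varphi:E\to\mathbb R$, continuous or not, satisfies $\sup_E\varphi=\max_N\varphi$.*

(ii) *Every convex function $E\to\mathbb R$ is constant.*

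(iii) *Let $\sigma$ be a vector field and $\varphi$ a real function on $E$. If $y\mapsto\langle\sigma(x),\exp_x^{-1}y\rangle+\varphi(y)$ is convex for every $x$, then $\sigma=0$ and $\varphi$ is constant.*

*Proof* The convex set $\{\varphi\le\max_N\varphi\}$ contains $N$, so it equals $E$. This gives (i). A convex function which is bounded above on a complete geodesic is constant on it, which gives (ii).

In (iii), each of the stated functions is constant by (ii). Hence $\varphi$ is affine along every geodesic through every point $x$. By (ii) again, $\varphi$ is constant, and then $\sigma(x)=0$. □

**Remark 4.1** These results bear on the theory of Lu and Wang [6] in the following ways.

(a) Their first coercivity condition, (i)₁ in Lemma 2.5 and (vi)₁ in Theorem 3.1 of [6], can never hold on either of our manifolds, whatever the data of the problem.

(b) Their argument under the second coercivity condition uses only partitions of unity and geodesic cones, so it does not depend on (H). On a Hadamard manifold the second condition implies the first, as one sees by taking balls for the sets $E_N$. The distinction between the two becomes essential in the class $\mathcal W$.

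(c) On the manifold of Theorem 4.1, the convexity hypothesis of their mixed variational inequality [6, Theorem 4.1] admits only trivial data, by Corollary 4.2(iii).

**Remark 4.2** That convexity can fail locally while conjugate points are avoided is due to the authors of [16–19], and we do not claim this phenomenon as new. Theorem 4.1 goes beyond it in three respects:

(a) the manifold is complete, so there is no boundary at which geodesics can be stopped;

(b) the failure propagates from one finite set through the whole manifold;

(c) it excludes all proper convex supersets of $N$, with no assumption of smoothness, strictness or closedness.

Manifolds on which all continuous convex functions are constant were known in finite volume (Yau [23]). The manifold of Theorem 4.1 is instead $e^{\varepsilon}$-bi-Lipschitz to a Hadamard manifold.

**Remark 4.3** No such example exists in dimension two. There every complete geodesic bounds two convex half-planes, and the usual planar argument shows that convex hulls of finite sets are compact polygons or segments. We have not been able to decide dimension three. The parallels are then circles, and the estimate (3.1) fails.

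## 5 Conclusions

In dimensions $n\ge4$, uniqueness of geodesics does not supply the compact convex sets used in noncompact equilibrium theory. A complete, simply connected manifold without conjugate points can be the convex hull of a finite set, while its metric is uniformly close to a Hadamard metric. Unbounded convex hulls of finite sets also occur with bounded geometry.

We leave three questions open. Does (H) hold for all three-dimensional manifolds in $\mathcal W$? Can it fail on the universal cover of a closed manifold without conjugate points? Can the set $N$ in Theorem 4.1 be reduced to three points?
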